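# The Price of Private Demands in Incentivizing Participatory Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iterative Tank Filling (ITF) scheme of Luo and Tham rewards data contributors with service quota. Its equilibrium is globally optimal when welfare is measured against the demands that users declare. We measure welfare against the demands that users actually have, and determine exactly how much of the optimum can be guaranteed without money. Keep Luo and Tham's logarithmic utilities, allow any population size and any public contributions and costs, and let the quota cover at least a fraction $\theta\in(0,1]$ of total demand. The best guarantee of a truthful scheme, randomized or not, is then $2\sqrt\theta/(1+\sqrt\theta)$. ITF attains it at every pure equilibrium without over-declaration. Among deterministic schemes that always have a pure equilibrium, the best guarantee at the *worst* equilibrium is the same for $\theta\le1/4$ and is $1-1/(2+\sqrt{5-1/\theta})$ for $\theta\ge1/4$. ITF attains this too. It remains optimal in both senses under any upper bound on users' costs.

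## I. Introduction

Participatory sensing depends on users who keep contributing data. Luo and Tham [1] proposed paying them with the service built from those data. Each user declares a demand, and the provider divides a limited quota. Their ITF scheme maximizes a contribution-weighted sum of utilities, each depending on the fraction of a user's demand that is served. They identify a Nash equilibrium of the declaration game and show that it is globally optimal (see also [2]).

That optimality refers to declared demands. At the equilibrium, every user declares exactly what he will receive and so appears fully satisfied. Luo and Tham point out that these declarations may differ from real needs, but they do not quantify the resulting loss.

This raises two questions. How much of the true optimal welfare can a scheme secure if it must elicit demands from the users? How much can it secure if it cannot choose the equilibrium that they play? We answer both in terms of the *availability* $\theta$, the ratio of quota to total true demand. When population size and costs are unrestricted, the answers are

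$$
\rho(\theta)=\frac{2\sqrt\theta}{1+\sqrt\theta},\qquad
\tau(\theta)=\begin{cases}\rho(\theta),&0<\theta\le 1/4,\\[4pt]
1-\dfrac1{2+\sqrt{5-1/\theta}},&1/4\le\theta\le1.\end{cases}\tag{1}
$$

The limit $\rho$ applies to all truthful schemes, including randomized ones. It also applies to Bayes–Nash equilibria of arbitrary schemes under independent private demands, even if the provider can detect and forbid every exaggeration. The limit $\tau$ applies to deterministic schemes with a pure equilibrium at every demand profile. Any such scheme can lose arbitrarily close to a quarter of the welfare even when the quota suffices for everybody.

ITF meets both limits, so no scheme in these classes improves on its worst-case guarantees. The main step is to show that, for the particular shares produced by ITF's equilibria, unequal costs are never worse than giving everybody the largest cost. This also proves optimality under every upper bound on costs.

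## II. Related Work

Sprumont [3] characterized the uniform rule, which gives everyone the same amount up to his demand, by truthfulness, efficiency and anonymity. Cachon and Lariviere [4] showed that, in capacity rationing, this rule is truthful while profit-maximizing allocation is manipulable. Strategic claims are known to drive broad classes of rules to equal or uniform division [5], [6]. Zumer, Segal-Halevi and Sarne [7] restore truthfulness by making claims costly. Our truthful rule is a weighted uniform rule, and our description of ITF's equilibria is in the spirit of [5], [6]. Our contribution is their exact welfare guarantees and the matching limits on other schemes.

Tight or constant-factor results without money are known for other benchmarks. These include an individual fair share of a homogeneous good [8], the proportionally fair allocation [9], and the best fair allocation of several resources [10]. We compare with the unconstrained optimum of the objective in [1].

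The closest quantitative work concerns the price of fairness. Bertsimas, Farias and Trichakis [11] showed that proportional fairness retains a fraction $(2\sqrt N-1)/N$ of the welfare of $N$ players with equal maximum utilities. Cao, Ding and Granot [12] obtained tight bounds for all $N$ and for unequal maxima. For linear utilities, our rule is weighted proportional fairness, and our two-class example resembles those used there. Our bounds depend on availability instead of $N$, cover heterogeneous logarithmic utilities, and constrain whole classes of schemes.

The impossibility proofs use three classical ideas: Pratt's comparison of certainty equivalents [13], the optimality of pooling when incentives oppose the objective (as in [14]), and Maskin's monotonicity argument [15].

## III. System Model

There are $N$ users and a total quota $T>0$, written $Q_{tot}$ in [1]. User $i$ has contribution $\psi_i>0$ and cost $c_i>0$, and the quality of service is $\Psi>0$. These quantities are fixed and public. The user also has a *true demand* $D_i>0$, unknown to the provider.

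Put $\beta_i=\Psi/c_i$. Quota $q_i$ gives user $i$ the utility

$$u_i=\log\big(1+\beta_i\min\{1,q_i/D_i\}\big),$$

and he maximizes its expectation. Social welfare is $S(q)=\sum_i\psi_iu_i$. Let $S^*$ be its maximum subject to $q\ge0$ and $\sum_iq_i\le T$. This is objective (a) of [1], evaluated at true demands. Objective (b) is the special case with $\beta_i=\Psi$ and contributions $\psi_i/c_i$.

We rewrite the welfare using

$$
w_i=\frac{\psi_i\beta_i}{1+\beta_i},\qquad
U_\beta(r)=\frac{1+\beta}{\beta}\log(1+\beta r)=\int_0^r\frac{1+\beta}{1+\beta\xi}\,d\xi ,
$$

so that $S(q)=\sum_iw_iU_{\beta_i}(\min\{1,q_i/D_i\})$. An *instance* consists of $T$ and the triples $(w_i,\beta_i,D_i)$. Its *availability* is $T/\sum_iD_i$. In the analysis we also allow the limiting case $\beta_i=0$, with $w_i>0$ and $U_0(r)=r$. Multiplying all $w_i$ by a constant changes no welfare ratio.

A *scheme* gives each user a set of messages and maps message profiles to feasible allocations, possibly at random. It may depend on all public data and on any prior over demands, but it uses no money. A scheme is *truthful* if messages are demands and declaring $D_i$ is optimal whatever the others declare.

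Two allocations will be central:

* The *fixed shares* are $x_i=Tw_i/\sum_jw_j$. These are the equilibrium declarations $Q_i^*$ of [1].
* The *capped shares* are $y_i=\min\{D_i,\lambda w_i\}$, with $\lambda$ chosen so that $\sum_iy_i=\min\{T,\sum_iD_i\}$.

Computing capped shares from declared demands $Q_i$ is a truthful scheme. Indeed, let $\lambda_i$ solve $\lambda_iw_i+\sum_{j\ne i}\min\{Q_j,\lambda_iw_j\}=T$. User $i$ receives $\min\{Q_i,\lambda_iw_i\}$, and $\lambda_i$ does not depend on $Q_i$.

For $\theta\in(0,1]$ and $b\ge0$, define

$$
\rho(\theta,b)=\inf\frac{S(y)}{S^*},\qquad \tau(\theta,b)=\inf\frac{S(x)}{S^*}.\tag{2}
$$

Both infima range over instances of any size with availability at least $\theta$ and with **all $\beta_i$ equal to $b$**.

## IV. Social Welfare under Tank Filling

This section finds the quotas that ITF grants at equilibrium, extends the guarantees (2) to unequal costs, and evaluates them at $b=0$.

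### A. Equilibrium Quotas

Given declarations $Q_i>0$, ITF grants $q=Q$ if $\sum_iQ_i\le T$. Otherwise it fills the tanks to a level $L>0$ at which $\sum_iq_i=T$, where

$$q_i=\min\{Q_i,(\psi_iL-Q_i/\beta_i)^+\}.$$

Since $\psi_iL-Q_i/\beta_i=w_iL+(w_iL-Q_i)/\beta_i$, in this oversubscribed case

$$
q_i\le w_iL,\qquad\text{and}\qquad q_i=Q_i\ \text{ whenever } Q_i\le w_iL.\tag{3}
$$

**Proposition 1.** *Under ITF:*

1. *Every Nash equilibrium, pure or mixed, has expected welfare at least $S(x)$.*
2. *The declarations $Q=x$ and $Q=y$ are Nash equilibria, and both are granted in full.*
3. *Every pure Nash equilibrium with $Q_i\le D_i$ for all $i$ grants $y$.*

*Proof.* 1) If the quota is oversubscribed, (3) gives $T\le L\sum_jw_j$, so $x_i\le w_iL$. Hence declaring $x_i$ secures $x_i$ whatever the others do. In equilibrium, each user does at least this well.

2) Both profiles are feasible and hence granted. At $Q=x$, the others keep their shares after any deviation, so the deviator cannot gain.

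At $Q=y$, only a user with $y_i=\lambda w_i<D_i$ could gain. If he obtains more than $y_i$, another user must lose quota, so the quota is oversubscribed. By (3), $L>\lambda$. But then (3) says that all the others are served in full, a contradiction.

3) Let $i$ declare $y_i$ while every other $j$ declares at most $D_j$. If $q_i<y_i$, the quota is oversubscribed and (3) gives $L<\lambda$. Thus $q_j\le\min\{D_j,w_jL\}\le y_j$ for all $j$, with $q_i<y_i$. This contradicts $\sum_jq_j=T$.

Each user therefore obtains at least $y_i$ in the equilibrium. Since $\sum_iq_i\le\min\{T,\sum_iD_i\}=\sum_iy_i$, we have $q=y$. ∎

### B. Heterogeneous Costs

We need three properties of the functions $U_\beta$.

**Lemma 1.** *Let $\beta\ge b\ge0$.*

1. *$U_\beta-U_b$ is nonnegative and nondecreasing on $[0,1]$.*
2. *$U_\beta/U_b$ is nonincreasing on $(0,1]$.*
3. *Fix $h>0$ and put $r_\beta=1/(1+hU_\beta(1))$. Then $H(\beta)=U_\beta(r_\beta)/U_\beta(1)$ is nondecreasing in $\beta$.*

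*Proof.* Part 1 holds because $(1+\beta)/(1+\beta\xi)$ is nondecreasing in $\beta$ for $\xi\in[0,1]$.

For part 2, $U_\beta(r)/U_b(r)$ is the average of $U_\beta'/U_b'$ over $[0,r]$ with weight $U_b'$. The function being averaged is a positive multiple of $(1+b\xi)/(1+\beta\xi)$, which is nonincreasing.

For part 3, write $U=U_\beta$ and define

$$
V(r)=\frac{\partial U_\beta(r)}{\partial\beta}=\int_0^r\frac{1-\xi}{(1+\beta\xi)^2}\,d\xi,\qquad
Z(r)=U(r)+r(1-r)U'(r).
$$

We have $dr_\beta/d\beta=-r_\beta(1-r_\beta)V(1)/U(1)$ and $Z(1)=U(1)$. Therefore

$$
H'(\beta)=\frac{V(1)}{U(1)}\left[\frac{V(r_\beta)}{V(1)}-\frac{Z(r_\beta)}{Z(1)}\right].
$$

Moreover, $Z(0)=V(0)=0$ and

$$Z'(r)=(1-r)\big(2U'(r)+rU''(r)\big)=(1+\beta)(2+\beta r)\,V'(r).$$

So $Z(r)/V(r)$ is the average of a nondecreasing function over $[0,r]$ with weight $V'$. It is thus at most $Z(1)/V(1)$, which gives $H'\ge0$. ∎

**Theorem 1.** *Every instance with availability at least $\theta$ and all $\beta_i\ge b$ satisfies*

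$$S(y)\ge\rho(\theta,b)\,S^*\qquad\text{and}\qquad S(x)\ge\tau(\theta,b)\,S^*.$$

*Proof.* Let $g$ be either $x$ or $y$. If $g=y$ and $T\ge\sum_iD_i$, the claim is trivial. Otherwise $\sum_ig_i=T$. Rescale the weights so that $g_i=w_i$ for fixed shares, or $g_i=\min\{D_i,w_i\}$ for capped shares.

Let $o$ be an optimal allocation with $o_i\le D_i$, and put $\alpha=S(g)/S^*\le1$. Describe a user by $(w,\beta,D,o)$, and set

$$r=\min\{1,w/D\},\qquad s=o/D,\qquad G=w\,[U_\beta(r)-\alpha U_\beta(s)].$$

Then $\sum_iG_i=0$. We will replace each user by a user $(w',b,D',o')$ with $0\le o'\le D'$ such that, for some $\delta\ge0$,

$$
g'=g+\delta,\qquad o'=o+\delta,\qquad D'\le D+\delta,\qquad G'\le G.\tag{4}
$$

Here $g'$ and $G'$ are computed from the new data by the same formulas.

These replacements prove the theorem. Give the new instance the quota $T'=T+\sum_i\delta_i$. Its availability is at least $\theta$, because $\theta\le1$. Its fixed or capped shares, respectively, are $g'$, and $o'$ is feasible. Since $\sum_iG_i'\le0$, its welfare ratio is at most $\alpha$. Hence $\alpha$ is at least the corresponding infimum in (2).

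It remains to construct the replacement when $\beta>b$.

*Case 1: $G\ge0$.* Change $\beta$ to $b$, keep the other data, and take $\delta=0$. If $s\le r$, Lemma 1(1) gives

$$G-G'=w\big[(U_\beta-U_b)(r)-\alpha(U_\beta-U_b)(s)\big]\ge0.$$

If $s>r$, put $\kappa=U_\beta(r)/U_b(r)\ge1$. Lemma 1(2) gives $U_\beta(s)\le\kappa U_b(s)$, so $G'\le G/\kappa\le G$.

In the remaining cases $G<0$. This forces $r<s\le1$, and so $g=w<D$.

*Case 2: $G<0$ and $s=1$.* Put

$$v=wU_\beta(1),\qquad w'=v/U_b(1),\qquad \delta=w'-w,\qquad D'=o'=D+\delta.$$

By Lemma 1(1), $\delta\ge0$. Since $w'<D'$, we have $g'=w'=g+\delta$. Let $h=(D-w)/v=(D'-w')/v$. In the notation of Lemma 1(3), $w/D=r_\beta$ and $w'/D'=r_b$. Hence

$$G'=v\,(H(b)-\alpha)\le v\,(H(\beta)-\alpha)=G.$$

*Case 3: $G<0$ and $s<1$.* Put $t=\max\{s,b/\beta\}\in(0,1)$. Replace $(\beta,D)$ by $(t\beta,tD)$, keeping $w$ and $o$. Since $w<o\le tD$, the quota $g$ is unchanged, and $r,s$ become $r/t,s/t$. The identity

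$$U_{t\beta}(\xi/t)=\frac{1+t\beta}{t(1+\beta)}\,U_\beta(\xi)$$

shows that the negative number $G$ is multiplied by a factor greater than one. If $t\beta=b$, then (4) holds with $\delta=0$. Otherwise the new value of $s$ is $1$, and applying Case 2 completes the replacement. ∎

Theorem 1 depends on the weights $w_i$. For instance, capped shares weighted by $\psi_i$, which form the preliminary scheme in Eq. (1) of [1], guarantee no positive fraction when $\theta<1$ and costs are unrestricted. To see this, take $T=1$, $\psi=(\varepsilon,1)$, $\beta=(1,\varepsilon^2)$ and $D=(1/\theta-1,\,1)$. That scheme earns $O(\varepsilon^2)$, whereas $S^*=\Omega(\varepsilon)$.

### C. Closed Forms

**Theorem 2.** *We have $\rho(\theta,0)=\rho(\theta)$ and $\tau(\theta,0)=\tau(\theta)$, as given in (1). For $b>0$,*

$$
\rho(\theta)\le\rho(\theta,b)\le\frac{b\,\rho(\theta)}{\log(1+b)},\qquad
\tau(\theta)\le\tau(\theta,b)\le\frac{b\,\tau(\theta)}{\log(1+b)}.\tag{5}
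$$

*Proof. Guarantee at $b=0$.* Discard the trivial case and normalize as in the proof of Theorem 1. For one user, put $d=D/w$, $s=o/D$ and $e=g/w$. Thus $e=\min\{1,d\}$ for capped shares and $e=1$ for fixed shares.

Suppose that $0<m\le a$ satisfy

$$a^2-m^2+m^2/\theta=2m,\tag{6}$$

and that $2(a-m)\le1$ for capped shares, or $2a\le1$ for fixed shares. We claim that

$$
\min\{1,1/d\}-2(a-m)s+(a^2-m^2)sd+m^2d\ \ge\ 2me.\tag{7}
$$

The inequality is affine in $s$, so it suffices to check $s=0$ and $s=1$. With $\zeta=m$ and $\zeta=a$, respectively, these cases read

$$\min\{1,1/d\}+\zeta^2d\ge2(\zeta-m)+2me.$$

For $d\ge1$, this is the AM–GM inequality. For $d\le1$, both sides are affine in $d$. The inequality holds at $d=1$, and it holds at $d=0$ by the assumption on $a$ and $m$. This proves (7).

Multiply (7) by $w_i$ and sum over users. Using $\sum_io_i\le T$, $\sum_iD_i\le T/\theta$, $\sum_ig_i=T$ and (6), we obtain $S(g)\ge2(a-m)S^*$.

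The choice $a=\sqrt\theta$, $m=\theta/(1+\sqrt\theta)$ satisfies (6) and gives $2(a-m)=\rho(\theta)\le1$. It is admissible for capped shares, and also for fixed shares when $\theta\le1/4$.

For fixed shares with $\theta>1/4$, let $\nu=2+\sqrt{5-1/\theta}\in(3,4]$, so that $1/\theta-1=\nu(4-\nu)$. The choice $a=1/2$, $m=1/(2\nu)$ satisfies (6) and gives $2(a-m)=1-1/\nu=\tau(\theta)$.

*Tightness at $b=0$.* The case $\rho(1,0)=1$ is immediate. For $\theta<1$, take

$$T=1,\qquad w=(\sqrt\theta,\ 1-\sqrt\theta),\qquad D=(1,\ 1/\theta-1).\tag{8}$$

Here $x=y=w$, with welfare $2\theta/(1+\sqrt\theta)$. Serving only the first user earns $\sqrt\theta$, so the ratio is at most $\rho(\theta)$.

For fixed shares with $\theta>1/4$, take

$$
T=1,\qquad w=\Big(\frac{\nu-3}2,\ \frac12,\ \frac{4-\nu}2\Big),\qquad D=(\varepsilon,\ 1-\varepsilon,\ 1/\theta-1),\tag{9}
$$

omitting the third user if $\theta=1$. As $\varepsilon\to0$,

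$$S(x)\to\frac{\nu-3}2+\frac14+\frac{4-\nu}{4\nu}=\frac{(\nu-1)(\nu-2)}{2\nu}.$$

Serving the first two users earns $(\nu-2)/2$. The limiting ratio is therefore at most $1-1/\nu$.

*Positive $b$.* The lower bounds in (5) follow from Theorem 1 applied with lower bound $0$ on the $\beta_i$. For the upper bounds, concavity gives $U_b(1)\,r\le U_b(r)\le(1+b)r$. Changing all $\beta_i$ from $0$ to $b$, with $w$, $D$ and $T$ fixed, thus multiplies either ratio by at most $(1+b)/U_b(1)=b/\log(1+b)$. ∎

## V. Limits on Other Incentive Schemes

A provider could handle instance (8) better by exploiting the users' different public weights. We now remove this possibility by turning any equal-cost instance into a population of users who look identical.

Fix $b>0$. Let $I$ be an instance with $K$ users, quota $T$, all $\beta_k=b$ and $\sum_kw_k=1$. Write $S_I$ for its welfare function. Put $d_k=D_k/w_k$, and order the users so that $d_1\le\dots\le d_K$.

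The *population* $P_N(I)$ has total quota $NT$ and $N$ users, each with weight $1$ and parameter $b$. Each user independently draws a label $k$ with probability $w_k$, and has private demand $d_k$. Up to a constant factor, his utility equals his welfare term

$$f_k(q)=U_b(\min\{1,q/d_k\}).$$

Let $A$ be the event that the population has availability at least $\theta$.

**Lemma 2.** *Let $(g,\chi)$ be $(y,\rho(\theta,b))$ or $(x,\tau(\theta,b))$, and let $\varepsilon>0$. There is an instance $I$ as above such that, in $P_N(I)$, $\Pr(A)\to1$ and, for all large $N$,*

$$N\,S_I(g)<(\chi+\varepsilon)\,\mathbb E[S^*\mathbf 1_A].$$

*Proof.* By (2), there are an instance $I$ of availability at least $\theta$ and a feasible allocation $o$ with $S_I(g)<(\chi+\varepsilon)S_I(o)$. The shares are continuous in $T$. Increasing $T$ slightly therefore preserves this inequality and ensures that $T>\theta\sum_kD_k$ and $T>\sum_ko_k$.

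In $P_N(I)$, give $o_k/w_k$ to every user with label $k$. By the law of large numbers, with probability tending to one, this allocation is feasible and $A$ holds. Its welfare per user tends to $S_I(o)$ in probability. Hence $\liminf_N\mathbb E[S^*\mathbf 1_A]/N\ge S_I(o)$. ∎

### A. Truthful and Bayesian Schemes

The provider would like to favor users with small demands. They are more risk averse than other users, so lotteries can tell them apart. The next lemma shows that this does not help.

**Lemma 3.** *For every $N$, every Bayes–Nash equilibrium of every scheme on $P_N(I)$ satisfies $\mathbb E[S]\le N\,S_I(y)$.*

*Proof.* Fix a user, and let $X_k$ be his random quota when his label is $k$. Define the certainty equivalent $z_k\in[0,d_k]$ by $f_k(z_k)=\mathbb Ef_k(X_k)$. Since $f_k$ is strictly increasing on $[0,d_k]$,

$$f_k(z_k)\le f_k(q)\quad\text{implies}\quad z_k\le q.\tag{10}$$

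In particular, Jensen's inequality gives $z_k\le\mathbb EX_k$.

*The $z_k$ are nondecreasing.* Put $C=(1+b)/b$ and $\kappa=d_{k+1}/d_k\ge1$. Then $f_k=\phi\circ f_{k+1}$, where

$$\phi(v)=\min\Big\{U_b(1),\ C\log\big(1+\kappa(e^{v/C}-1)\big)\Big\},\qquad v\ge0.$$

The second entry has derivative $\kappa/(\kappa-(\kappa-1)e^{-v/C})$, which is positive and nonincreasing. So $\phi$ is concave and nondecreasing.

A user with label $k+1$ can behave as he would with label $k$. By independence, his quota is then distributed as $X_k$. Equilibrium therefore requires $\mathbb Ef_{k+1}(X_k)\le f_{k+1}(z_{k+1})$. Consequently,

$$f_k(z_k)=\mathbb E\,\phi\big(f_{k+1}(X_k)\big)\le\phi\big(\mathbb Ef_{k+1}(X_k)\big)\le f_k(z_{k+1}),$$

and (10) gives $z_k\le z_{k+1}$.

Let $\bar z_k$ be the average of $z_k$ over the $N$ users. The sequence $\bar z_k$ is nondecreasing and $\bar z_k\le d_k$. Feasibility gives $\sum_kw_k\bar z_k\le T$, and concavity gives $\mathbb E[S]\le N\sum_kw_kf_k(\bar z_k)$.

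*Capped shares are the best such sequence.* Put $\eta_k=y_k/w_k=\min\{d_k,\lambda\}$, so that $S_I(y)=\sum_kw_kf_k(\eta_k)$. If $\bar z_k\le\eta_k$ for all $k$, we are done.

Otherwise, let $j$ be the first index with $\bar z_j>\eta_j$. Then $\eta_j=\lambda<d_j$, and so $\sum_kw_k\eta_k=T$. The difference $\bar z_k-\eta_k$ is nonpositive for $k<j$ and positive for $k\ge j$. The slope of $f_k$ on $[0,d_k]$ at $\eta_k$ is $\gamma_k=(1+b)/(d_k+b\eta_k)$, which is nonincreasing in $k$. Hence

$$
\sum_kw_k\big[f_k(\bar z_k)-f_k(\eta_k)\big]\le\sum_kw_k\gamma_k(\bar z_k-\eta_k)\le\gamma_j\sum_kw_k(\bar z_k-\eta_k)\le0.\qquad∎
$$

**Theorem 3.** *Let $\theta\in(0,1]$ and $b,\varepsilon>0$. For all large $N$, there is a population of $N$ users with equal contributions, $\beta_i=b$ and i.i.d. private demands, such that $\Pr(A)\ge1-\varepsilon$ and every Bayes–Nash equilibrium of every scheme satisfies*

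$$\mathbb E[S]<(\rho(\theta,b)+\varepsilon)\,\mathbb E[S^*\mathbf 1_A].$$

*In particular, every truthful scheme has expected welfare below $(\rho(\theta,b)+\varepsilon)S^*$ on some instance with $\beta_i=b$ and availability at least $\theta$.*

*Proof.* The first statement combines Lemmas 2 and 3. For the second, truthful declaration is a Bayes–Nash equilibrium. If the scheme reached the stated fraction on every profile in $A$, averaging would contradict the first statement. ∎

The same proof covers a provider with any of the following additional powers.

* *Forbidding exaggeration.* The only deviation used is imitation of a smaller demand.
* *Meeting the quota only on average.* Feasibility is used only in expectation.
* *Linking slots.* Suppose that demands and public data persist over finitely many slots, and users maximize average utility. Take $X_k$ to be the quota in a uniformly random slot.
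* *Raising a user's cost or degrading his service.* If the scheme may multiply $\beta_i$ in $u_i$ by a factor $\sigma\in[0,1]$, take $X_k=\sigma\min\{q_i,d_k\}$. A user with label $k+1$ who imitates label $k$ still obtains at least $\mathbb Ef_{k+1}(X_k)$.

### B. Worst Equilibria

We return to Nash equilibria at a fixed demand profile, as in [1]. The equilibrium $x$ of ITF ignores true demands. A large class of schemes shares this defect.

**Theorem 4.** *Consider a deterministic scheme that has a pure Nash equilibrium at every demand profile.*

1. *For any public data, some message profile is a Nash equilibrium at all demand profiles simultaneously.*
2. *For all $\theta\in(0,1]$ and $b,\varepsilon>0$, some instance with $\beta_i=b$ and availability at least $\theta$ has a pure equilibrium with welfare below $(\tau(\theta,b)+\varepsilon)S^*$.*

*Proof.* 1) Take a pure equilibrium at the profile where each user demands the entire quota. There, utility is strictly increasing over all feasible quotas, so no unilateral deviation increases the deviator's quota. At any other profile, utility is nondecreasing in quota. The same messages therefore remain an equilibrium.

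2) Take $I$ and $N$ from Lemma 2 with $g=x$. Let $q$ be the allocation at the equilibrium of part 1 for the public data of $P_N(I)$. It does not depend on the demands. The function $F=\sum_kw_kf_k$ is concave and nondecreasing, so

$$\mathbb E[S(q)]=\sum_{i=1}^NF(q_i)\le NF(T)=N\,S_I(x)<(\tau(\theta,b)+\varepsilon)\,\mathbb E[S^*\mathbf 1_A].$$

Some profile in $A$ thus has the required property. ∎

In particular, a deterministic scheme with a unique pure equilibrium allocation at every demand profile must ignore true demands altogether.

**Corollary 1.** *Fix $\theta\in(0,1]$ and $b\ge0$. Consider instances of every size with availability at least $\theta$ and positive $\beta_i\ge b$.*

1. *The largest fraction of $S^*$ that a truthful scheme can guarantee is $\rho(\theta,b)$. Capped shares attain it, as does every pure equilibrium of ITF without over-declaration.*
2. *Among deterministic schemes that always have a pure equilibrium, the largest fraction that can be guaranteed at all pure equilibria is $\tau(\theta,b)$. ITF attains it.*

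*For unrestricted costs ($b=0$), these fractions are given by (1).*

*Proof.* Proposition 1 and Theorem 1 give the guarantees. Theorems 3 and 4 give optimality for $b>0$. For $b=0$, apply those theorems with a positive parameter tending to zero, and use Theorem 2. ∎

## VI. Numerical Evaluation

Table I evaluates (1).

**Table I. Optimal guarantees with unrestricted costs.**

| Availability $\theta$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| Truthful, $\rho(\theta)$ | 0.182 | 0.481 | 0.667 | 0.828 | 0.928 | 1 |
| Worst equilibrium, $\tau(\theta)$ | 0.182 | 0.481 | 0.667 | 0.732 | 0.745 | 0.750 |

For $\theta\le1/4$, the rows agree. Under such scarcity, no truthful scheme has a better worst-case guarantee than fixed shares, which require no declarations at all. At higher availability, the provider can move from the second row to the first by replacing ITF with capped shares.

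The simulations in [1] use availability between $0.5$ and $1$, costs at most $3$, and $\Psi\approx0.05$. This corresponds to $b\approx1/60$. By (5), the optimal guarantees for that cost range, over all population sizes, exceed the tabulated values by less than $1\%$.

## VII. Conclusion

We determined how much of the true social welfare a demand-based incentive scheme can guarantee in the model of Luo and Tham. Their global optimality result cannot be extended from declared to true demands by any truthful scheme when quota is scarce. However, ITF's pure equilibria without over-declaration match the best truthful guarantee. Its worst equilibrium is also best possible among deterministic schemes that always have a pure equilibrium.

Two questions remain open. We have no closed form for the optimal guarantees when $b>0$, although ITF attains them. In addition, Theorem 4 does not cover randomized schemes played by users who know one another's demands.

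## References

[1] T. Luo and C.-K. Tham, "Fairness and social welfare in incentivizing participatory sensing," *IEEE SECON*, 2012. arXiv:1411.5795.

[2] C.-K. Tham and T. Luo, "Fairness and social welfare in service allocation schemes for participatory sensing," *Computer Networks*, vol. 73, pp. 58–71, 2014.

[3] Y. Sprumont, "The division problem with single-peaked preferences: A characterization of the uniform allocation rule," *Econometrica*, vol. 59, 1991.

[4] G. P. Cachon and M. A. Lariviere, "Capacity choice and allocation: Strategic behavior and supply chain performance," *Management Science*, vol. 45, 1999.

[5] I. Ashlagi, E. Karagözoğlu, and B. Klaus, "A non-cooperative support for equal division in estate division problems," *Mathematical Social Sciences*, vol. 63, 2012.

[6] O. Bochet, T. Sakai, and W. Thomson, "Preference manipulations lead to the uniform rule," *Journal of Economic Theory*, 2024.

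[7] Y. Zumer, E. Segal-Halevi, and D. Sarne, "Bankruptcy rules for strategic agents," arXiv:2611.04859, 2026.

[8] U. Feige and M. Tennenholtz, "On fair division of a homogeneous good," *Games and Economic Behavior*, vol. 87, 2014.

[9] R. Cole, V. Gkatzelis, and G. Goel, "Mechanism design for fair division," *ACM EC*, 2013. arXiv:1212.1522.

[10] Y. Lou and J. Luo, "The price of strategyproofness in fair multi-resource allocation for cloud computing," arXiv:2609.38034, 2026.

[11] D. Bertsimas, V. F. Farias, and N. Trichakis, "The price of fairness," *Operations Research*, vol. 59, 2011.

[12] Y. Cao, Y. Ding, and D. Granot, "Tight bounds for the price of fairness," arXiv:2311.18339.

[13] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, vol. 32, 1964.

[14] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," *ACM STOC*, 2008.

[15] E. Maskin, "Nash equilibrium and welfare optimality," *Review of Economic Studies*, vol. 66, 1999.
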